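\documentclass[a4paper, reqno]{amsart}

\title{How ill-conditioned is a variable when the Jacobian changes rank?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath, amsthm, amssymb, hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Sol}{\mathcal{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Zh}{\widehat{\mathcal{Z}}}
\newcommand{\kess}{\kappa^{\mathrm{ess}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\img}{Im}
\DeclareMathOperator{\dist}{dist}
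\DeclareMathOperator{\codim}{codim}

\begin{document}

\begin{abstract}
Dewaele obtained the condition number of solving $F(x,y,z)=c$ for $y$, with input $x$ and latent variable $z$, under two constant-rank assumptions. We drop both assumptions for real analytic systems and for generic smooth systems. At every solution, the nearest-solution map has a possibly set-valued derivative in almost every direction, given by a least-norm problem over a cone. This yields the condition number up to a set of perturbations of density zero. It yields the worst-case condition number if just the first rank assumption holds and, for analytic systems, at all solutions of almost every input. For generic systems, the cone is determined by the derivatives of order at most $\dim x+\dim y+1$, however many latent variables there are, and we find the exact order for underdetermined systems on Euclidean spaces. Overparametrised matrix factorisation serves as an example.
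\end{abstract}

\maketitle

\section{Introduction}

A computation often produces more than its user asks for. A common model for this is an equation $F(x,y,z)=c$, where $F\colon\X\times\Y\times\Z\to\W$ is a smooth map between manifolds, $x$ is given, $y$ is wanted, and the \emph{latent} variable $z$ merely has to exist. If $\X$ and $\Y$ are Riemannian, one can ask how far $y$ must move from a reference solution $q_0=(x_0,y_0,z_0)$ when $x$ is perturbed.

Rice's condition number answers this question if $y$ is a function of $x$ \cite{Ric66,BC13}. Dewaele and Vannieuwenhoven extended it to underdetermined systems \cite{DV24}, and Dewaele added latent variables \cite{Dew25}. The latter work treats \emph{constant-rank elimination problems (CREPs)}, which satisfy
\begin{align}
&\rank DF=\rank \partial F/\partial(y,z)\ \text{ is constant},\tag{R1}\label{R1}\\
&\rank \partial F/\partial z\ \text{ is constant}.\tag{R2}\label{R2}
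\end{align}
Its main theorem \cite[Theorems 2 and 8]{Dew25} concerns the \emph{canonical solution map} $H$, which sends $x$ to the output nearest to $y_0$ that can be reached with $z$ near $z_0$. For a CREP, $H$ is single-valued and smooth near $x_0$. Let $J_x,J_y,J_z$ be the partial derivatives of $F$ at $q_0$. Then $DH(x_0)$ is the map $L$ that takes $v$ to the least-norm solution $w$ of
\begin{equation}\label{eq:linear}
J_xv+J_yw\in\img J_z,
\end{equation}
and the condition number is $\norm L$ \cite[Corollary 9 and Proposition 12]{Dew25}.

When a rank changes, \eqref{eq:linear} can be misleading. Take the scalar equation
\begin{equation}\label{eq:power}
y=x-z^k,\qquad k\ge2,
\end{equation}
at the origin. For every $k$, \eqref{eq:linear} predicts $H(x)\approx x$. In fact, $H(x)=0$ for odd $k$ and $H(x)=\min(x,0)$ for even $k$. Every input has a solution at which \eqref{R2} fails, so a generic choice of input does not remove the difficulty. If \eqref{R1} fails, then \eqref{eq:linear} may even be inconsistent for a well-conditioned output. This happens for the system $z^3=x$, $y=2z^3+z^4$. Here $z$ is infinitely ill-conditioned at the origin, while $y$ has condition number $2$.

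\subsection{Contributions}

We find the object that replaces $L$ when \eqref{R1} and \eqref{R2} are dropped. Since nearest solutions need no longer be unique, we first phrase the definitions in a way that always makes sense.

\begin{definition}\label{def:cond}
For a compact neighbourhood $\Zh$ of $z_0$, let
\[
\delta_{\Zh}(x):=\inf\{d_\Y(y_0,y)\mid F(x,y,z)=c\text{ for some }z\in\Zh\}\in[0,\infty],
\]
and let $H_{\Zh}(x)$ be the set of minimisers. The \emph{condition number} at $q_0$ is
\[
\kappa:=\sup_{\Zh}\ \limsup_{x\to x_0}\frac{\delta_{\Zh}(x)}{d_\X(x_0,x)}.
\]
The \emph{essential condition number} $\kess\le\kappa$ is the infimum of all $\alpha$ such that, for every $\Zh$, the set $\{x\mid\delta_{\Zh}(x)>\alpha\,d_\X(x_0,x)\}$ has Lebesgue density zero at $x_0$.
\end{definition}

For a CREP, $\kappa$ is the number $\kappa_{x\mapsto y}[F](q_0)$ of \cite{Dew25}. From now on, we use charts in which $x_0,y_0,z_0$, and $c$ are zero.

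\begin{definition}\label{def:cone}
The \emph{elimination cone} $K$ at $q_0$ is the set of all limits $(v,w)$ of sequences $(v_k,w_k)$ such that
\[
F(t_kv_k,t_kw_k,z_k)=c\quad\text{for some }t_k\downarrow0\text{ and }z_k\to0.
\]
We write $K(v):=\{w\mid(v,w)\in K\}$ and $\sigma(v):=\dist(0,K(v))\in[0,\infty]$. The set of least-norm elements of $K(v)$ is $H'(v)$.
\end{definition}

The set $K$ is a closed cone in the tangent space of $\X\times\Y$. The latent variable may tend to zero much more slowly than $t_k$, and this is what the linearisation misses. Our main result reads as follows in short form. The full statements are Theorems \ref{thm:full} and \ref{thm:smooth}.

\begin{theorem}\label{thm:main}
Let $F$ be real analytic, or a generic smooth map, or a CREP. Let $q_0$ be any solution.
\begin{enumerate}
\item For almost every direction $v$, the optimal forward error grows at the rate $\sigma(v)$. If this rate is finite, the difference quotients of the canonical solutions approach $H'(v)$. Both statements are meant in the limit as $\Zh$ shrinks. Moreover,
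\[
\kess=\sup_{\norm v=1}\sigma(v).
\]
\item If \eqref{R1} holds near $q_0$, the above is true for every direction, and
\[
\kappa=\max_{\norm v=1}\sigma(v)<\infty.
\]
If $F$ is analytic, the same holds without any rank assumption at all solutions of almost every input.
\item If $F$ and the metric of $\Y$ are analytic, then after an arbitrarily small change of that metric, which leaves $\kappa$ unchanged, the canonical solution map is single-valued and analytic around almost every nearby input that has a nearby solution.
\end{enumerate}
\end{theorem}

If $DF$ has constant rank, for instance if it is surjective, then $K$ is described by a small modification of \eqref{eq:linear}. Put $h(z):=F(x_0,y_0,z)$ and define the \emph{latent cone}
\[
\C:=\{\lim h(z_k)/t_k\mid z_k\to0,\ t_k\downarrow0\}.
\]
We show that
\begin{equation}\label{eq:conic}
(v,w)\in K\iff J_xv+J_yw\in-\C.
\end{equation}
Under \eqref{R2}, we have $\C=\img J_z$, so Theorem \ref{thm:main} contains the formulas of \cite{Dew25}. Proposition \ref{prop:linear} says exactly when they survive the loss of \eqref{R2}.

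Example \eqref{eq:power} shows that $\kappa$ can depend on derivatives of arbitrarily high order. For generic problems, the order is bounded. Write $n,p,m,s$ for the dimensions of $\X,\Y,\Z,\W$. We assume $s\le n+p+m$, since a generic system has no solutions otherwise.

\begin{theorem}\label{thm:order}
Let
\[
d:=\max(1,s-m+1)\quad\text{and}\quad r_*:=\left\lfloor\frac{n+p+1}{d}\right\rfloor.
\]
\begin{enumerate}
\item For generic $F$ and at every solution $q_0$, all smooth maps that agree with $F$ to order $r_*$ at $q_0$ have the same $K$ and the same $\kess$. If $[J_y\ J_z]$ is surjective, they also have the same $\kappa$.
\item Suppose that the spaces are Euclidean, $s<p+m$, and $r_*\ge2$. For every $\epsilon>0$, there is a non-empty open set of maps $F$ with the following property. At some solution where $[J_y\ J_z]$ is surjective, $F$ agrees to order $r_*-1$ with one map that has $\kappa>1-\epsilon$ and with another that has $\kappa<\epsilon$.
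\end{enumerate}
\end{theorem}

We do not obtain the worst-case number $\kappa$ at every solution: in general, we only bound it from below by $\kess$. Remark \ref{rmk:sharp} shows that no formula in terms of $K$ can give it everywhere. It also shows that Theorem \ref{thm:main} fails for arbitrary smooth maps.

Several ingredients come from other fields. Without latent variables, $K$ is the graph of the graphical derivative of variational analysis \cite[Chapter 8]{RW98}, and our regular directions adapt Penot's semi-differentiability \cite{Pen84}. Ioffe \cite{Iof08} and Daniilidis and Pang \cite{DP11} proved that tame set-valued maps behave in a Lipschitz way at generic inputs. This accounts for the finiteness of $\kappa$ at almost every input, whereas we need its value and also treat the remaining inputs. Discarding a small set of perturbations is the idea behind the weak condition numbers of Lotz and Noferini \cite{LN20}, who study directional sensitivities of singular eigenvalue problems. Our treatment of generic maps uses Kuo's condition for the sufficiency of jets \cite{Kuo72,Koz10} and Thom's idea of stabilising a jet by generic terms of higher degree \cite{Tho64}.

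\subsection{Outline}

Section \ref{sec:geometry} proves Theorem \ref{thm:main}, with genericity replaced by an explicit inequality. Section \ref{sec:compute} shows that this inequality is generic and proves Theorem \ref{thm:order}. Section \ref{sec:application} computes $\kappa$ for a matrix factorisation whose factors may be rank-deficient. Section \ref{sec:conclusion} concludes.

\subsection{Notation}

All manifolds are second countable and of positive dimension. A problem without latent variables can be given a dummy one. \emph{Generic} means belonging to a residual set in the Whitney $C^\infty$ topology. When $F$ is called analytic, the manifolds and charts are analytic too, but the metrics need only be smooth. The solution set is $\Sol:=F^{-1}(c)$. Coordinates are orthonormal at $x_0$ and $y_0$, so that $d_\X(x_0,x)=(1+o(1))\norm x$, and likewise in $\Y$. We write
\[
U_\tau(v):=\{(t,v')\mid0<t<\tau,\ \norm{v'-v}<\tau\}.
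\]
For a matrix $M$, the Moore--Penrose inverse is $M^\dagger$, and $\nu(M):=\min_{\norm\lambda=1}\norm{\lambda^TM}$. The function $\nu$ is $1$-Lipschitz, and it is positive exactly when $M$ is surjective.

\section{Geometric characterisation at singular solutions}\label{sec:geometry}

By definition, a vector in $K$ is realised along one sequence of inputs. An error bound requires it to be realised for all small perturbations near a given direction. We first show that this property suffices. We then establish it for almost all directions, and finally extend it to all directions by moving solutions from one input to another.

\subsection{Regular directions}

\begin{definition}\label{def:regular}
A vector $v\in\R^n$ is \emph{regular} if, for all $w\in K(v)$ and $\epsilon>0$, there is a $\tau>0$ such that every $(t,v')\in U_\tau(v)$ admits a solution $(tv',tw',z)\in\Sol$ with $\norm{w'-w}<\epsilon$ and $\norm z<\epsilon$.
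\end{definition}

Positive multiples of regular vectors are regular.

\begin{lemma}\label{lem:regular}
Let $F$ be smooth and $v\in\R^n$. Limits below are taken as $t\downarrow0$ and $v'\to v$.
\begin{enumerate}
\item We have $\sup_{\Zh}\liminf\delta_{\Zh}(tv')/t\ge\sigma(v)$.
\item If $v$ is regular, then $\limsup\delta_{\Zh}(tv')/t\le\sigma(v)$ for every $\Zh$.
\item Let $v$ be regular, $\sigma(v)<\infty$, and $\epsilon>0$. For every sufficiently small $\Zh$, there is a $\tau>0$ such that, on $U_\tau(v)$, the set $H_{\Zh}(tv')$ is non-empty and each of its elements $y$ satisfies $\dist(y/t,H'(v))<\epsilon$.
\item We have $\kappa\ge\kess\ge\sup_{\norm v=1}\sigma(v)$. The second inequality is an equality if almost every vector is regular. Both are equalities if every unit vector is regular.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose that the left-hand side is $\alpha<\infty$. Shrinking $\Zh$ gives solutions $(t_kv_k,t_kw_k,z_k)$ with $t_k\downarrow0$, $v_k\to v$, $z_k\to0$, and $\limsup\norm{w_k}\le\alpha$. A limit point of $(w_k)$ lies in $K(v)$, so $\sigma(v)\le\alpha$.

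(2) If $\sigma(v)<\infty$, apply Definition \ref{def:regular} to an element of $H'(v)$.

(3) By (2), $\delta_{\Zh}(tv')\to0$. Since $\Zh$ and small closed balls around $y_0$ are compact, the infimum is eventually attained. Suppose that the second claim fails. Then there are $\Zh_k$ shrinking to $z_0$, points $(t_k,v_k)\to(0,v)$, and $y_k\in H_{\Zh_k}(t_kv_k)$ with $\dist(y_k/t_k,H'(v))\ge\epsilon$. By (2), we can choose them so that $\delta_{\Zh_k}(t_kv_k)\le(\sigma(v)+1/k)t_k$. A limit point of $y_k/t_k$ then lies in $K(v)$ and has norm at most $\sigma(v)$. It thus lies in $H'(v)$, a contradiction.

(4) Let $\norm v=1$ and $\alpha<\sigma(v)$. By (1), for some $\Zh$, the inequality $\delta_{\Zh}(x)>\alpha\,d_\X(x_0,x)$ holds on a truncated open cone around $v$. Such a cone has positive density, so $\kess\ge\alpha$.

Now let $\alpha>\sup_{\norm v=1}\sigma(v)$ and fix $\Zh$. Since $\sigma$ is positively homogeneous, (2) shows that each regular $v\ne0$ satisfies $\delta_{\Zh}(tv)\le\alpha\,d_\X(x_0,tv)$ for small $t$. If almost every $v$ is regular, dominated convergence on the unit ball shows that the set where this inequality fails has density zero. Hence, $\kess\le\alpha$. Finally, every sequence of non-zero $x_k\to0$ has a subsequence along which $x_k/\norm{x_k}$ converges. If all unit vectors are regular, (2) therefore gives $\kappa\le\alpha$.
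\end{proof}

\subsection{Analytic problems}

We use the o-minimal structure $\R_{\mathrm{an}}$. Its \emph{definable} sets include the semialgebraic sets and the compact semianalytic sets, and they are closed under Boolean operations and projections. We need the following facts \cite{vdD98,vdDM96}.
\begin{itemize}
\item \emph{Choice.} A definable family of non-empty sets has a definable selection.
\item \emph{Cell decomposition.} Let $D\subseteq\Omega\subseteq\R^k$ and $f\colon D\to\R^l$ be definable. Then $\Omega$ is the disjoint union of a definable set of dimension less than $k$ and finitely many open sets, each of which either misses $D$ or is a subset of $D$ on which $f$ is analytic.
\item \emph{Dimension.} A non-empty definable set $N$ satisfies $\dim(\overline N\setminus N)<\dim N$. Definable subsets of $\R^k$ of dimension less than $k$ are null sets.
\end{itemize}

\begin{lemma}\label{lem:sections}
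Let $F$ be analytic. Then almost every $v$ is regular. Moreover, for almost every $v$, the pair $(w',z)$ in Definition \ref{def:regular} can always be chosen as a continuous function on $U_\tau(v)$.
\end{lemma}

\begin{proof}
The intersection $\Sol'$ of $\Sol$ with a small closed box around the origin is definable. For each open ball $O\subseteq\R^p\times\R^m$ with rational centre and radius, put
\[
D_O:=\{(t,v')\mid t>0\text{ and }(tv',tw',z)\in\Sol'\text{ for some }(w',z)\in O\}.
\]
Let $f_O\colon D_O\to O$ be a definable choice of $(w',z)$. Apply cell decomposition with $\Omega=(0,\infty)\times\R^n$, and let $N_O$ be the part of dimension at most $n$. The set $E_O:=\{v\mid(0,v)\in\overline{N_O}\}$ embeds in $\overline{N_O}\setminus N_O$, so its dimension is less than $n$. The countable union $E:=\bigcup_OE_O$ is therefore null.

Let $v\notin E$, $w\in K(v)$, and $\epsilon>0$. Pick $O\ni(w,0)$ of diameter less than $\epsilon$. For small $\tau$, the connected set $U_\tau(v)$ misses $N_O$, so it lies in one open set of the decomposition. It meets $D_O$ because $w\in K(v)$. Hence, it lies in $D_O$, and $f_O$ is continuous on it.
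\end{proof}

\subsection{Problems of finite order}

To treat non-analytic maps, we compare them with polynomials by way of the latent cone. If $DF$ has constant rank near $q_0$, the rank theorem gives coordinates in which $F(a,b)=(a,0)$. Setting $a$ to zero defines a smooth map $R$ from a neighbourhood of $q_0$ into $\Sol$ with
\begin{equation}\label{eq:retraction}
\norm{R(q)-q}=O(\norm{F(q)}).
\end{equation}

\begin{proposition}\label{prop:latent}
If $DF$ has constant rank near $q_0$, then \eqref{eq:conic} holds and $\C+\img J_z=\C$. For a CREP, $\C=\img J_z$ and every vector is regular.
\end{proposition}

\begin{proof}
Since $DF$ is continuous,
\begin{equation}\label{eq:expansion}
F(tv,tw,z)=h(z)+t(J_xv+J_yw)+o(t)\quad\text{as }(t,z)\to0,
\end{equation}
uniformly for bounded $(v,w)$. This proves the forward implication in \eqref{eq:conic}. Conversely, if $h(z_k)/t_k\to-J_xv-J_yw$, then $F(t_kv,t_kw,z_k)=o(t_k)$. By \eqref{eq:retraction}, there are solutions within $o(t_k)$ of these points, so $(v,w)\in K$. The identity $\C+\img J_z=\C$ follows from $h(z_k+t_k\dot z)=h(z_k)+t_kJ_z\dot z+o(t_k)$.

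For a CREP, $h$ has constant rank. It thus maps a neighbourhood of $0$ onto a submanifold with tangent space $\img J_z$, which gives $\C=\img J_z$. So $K$ is the projection of $\ker DF(q_0)$, the tangent space of $\Sol$. By \eqref{R1}, $\Sol\to\X$ is a submersion, so $\Sol$ has a local parametrisation $\phi(x,u)$ with first component $x$ and $\phi(0,0)=q_0$. If $(v,w)$ is the projection of $D\phi(0,0)[v,\dot u]$, the solutions $\phi(tv',t\dot u)$ satisfy Definition \ref{def:regular}.
\end{proof}

\begin{definition}\label{def:order}
The problem has \emph{order at most $r$} at $q_0$, where $r\ge1$, if $DF(q_0)$ is surjective and there is a $\gamma>0$ such that
\begin{equation}\label{eq:kuo}
\norm{h(z)}+\norm z\,\nu(Dh(z))\ge\gamma\norm z^r\quad\text{for all small }z.
\end{equation}
\end{definition}

Inequality \eqref{eq:kuo} is a form of Kuo's condition \cite{Kuo72,Koz10}. A change of charts alters each term by a bounded factor. Adding terms of order $r+1$ to $h$ alters the left-hand side by $O(\norm z^{r+1})$. The condition thus depends only on the Taylor polynomial $h_r$ of $h$ of degree $r$.

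\begin{proposition}\label{prop:finite}
If the problem has order at most $r$ at $q_0$, then almost every vector is regular, and $K$ equals the elimination cone of the polynomial system
\[
G(x,y,z):=J_xx+J_yy+h_r(z)=0.
\]
\end{proposition}

\begin{proof}
The limit $\liminf_{z\to0}\norm{h(z)}/\norm z^r$ is the same for $h$ and $h_r$. We distinguish two cases.

\emph{The limit is zero.} Take $z_k\to0$ with $\rho_k:=\norm{z_k}>0$ and $h(z_k)=o(\rho_k^r)$. Let $z_k'$ minimise
\[
\norm{h(z)}+\tfrac\gamma2\rho_k^{r-1}\norm{z-z_k}\quad\text{subject to }\norm{z-z_k}\le\rho_k/2.
\]
Comparison with $z_k$ gives $z_k'-z_k=o(\rho_k)$ and $h(z_k')=o(\rho_k^r)$. For large $k$, the point $z_k'$ is thus interior, and \eqref{eq:kuo} gives $\nu_k:=\nu(Dh(z_k'))>\frac\gamma2\rho_k^{r-1}$. Suppose that $h(z_k')\ne0$. The vector $-Dh(z_k')^\dagger h(z_k')/\norm{h(z_k')}$ has norm at most $1/\nu_k$. Along it, the objective has derivative at most $-1+\frac\gamma2\rho_k^{r-1}/\nu_k<0$, which is impossible.

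Hence, $h$ has zeros arbitrarily close to $0$ at which $Dh$ is surjective. By the implicit function theorem, for every $\epsilon>0$, all sufficiently small $(x,y)$ extend to a solution with $\norm z<\epsilon$. So $K=\R^n\times\R^p$ and every vector is regular. The same argument applies to $G$.

\emph{The limit is positive.} Then $h-h_r$ is both $o(\norm h)$ and $o(\norm{h_r})$, so $F$ and $G$ have the same latent cone. Since $DG(0)=DF(q_0)$ is surjective, they have the same $K$ by Proposition \ref{prop:latent}.

Let $v$ lie outside the null set that Lemma \ref{lem:sections} gives for $G$, and let $w\in K(v)$. Take $\epsilon$ so small that $\norm{h_r(z)}/\norm z^r$ is bounded away from zero for $0<\norm z<\epsilon$. The lemma provides zeros $q(t,v'')=(tv'',tw',z)$ of $G$ that are continuous on $U_\tau(v)$ and satisfy $\norm{w'-w}<\epsilon$ and $\norm z<\epsilon$. For these, $h_r(z)=O(t)$, so $\norm z^r=O(t)$ and $h(z)-h_r(z)=o(t)$. By \eqref{eq:expansion} and \eqref{eq:retraction}, the solution $R(q(t,v''))\in\Sol$ lies within $o(t)$ of $q(t,v'')$, uniformly in $v''$.

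Write the input of this solution as $t(v''+\eta_t(v''))$. Then $\eta_t$ is continuous and tends to zero uniformly. For small $t$ and $\norm{v'-v}<\tau/4$, the map $v''\mapsto v'-\eta_t(v'')$ sends the closed ball of radius $\tau/2$ around $v$ into itself. By Brouwer's theorem, it has a fixed point. The corresponding solution has input exactly $tv'$. For small $t$, it satisfies Definition \ref{def:regular} with $2\epsilon$ in place of $\epsilon$.
\end{proof}

\subsection{Liftable solutions}

The following weakening of \eqref{R1} does not require $\Sol$ to be a manifold.

\begin{definition}\label{def:lift}
The solution $q_0$ is \emph{liftable} if there is a linear map $\Lambda\colon v\mapsto(v,Av,Bv)$ with the following property. For every $\eta>0$, there is a neighbourhood of $q_0$ such that, for each $q\in\Sol$ in it and each unit vector $v$, some $C^1$ curve in $\Sol$ leaves $q$ with velocity within $\eta$ of $\Lambda v$.
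\end{definition}

\begin{lemma}\label{lem:liftable}
If \eqref{R1} holds near $q_0$, then $q_0$ is liftable. If $F$ is analytic, all solutions of almost every input are liftable.
\end{lemma}

\begin{proof}
Under \eqref{R1}, $\Sol$ is locally a manifold whose tangent space at $q_0$ projects onto $\R^n$. Any linear right inverse $\Lambda$ of this projection will do.

For the second claim, we combine stratification and Sard's theorem, as in \cite{Iof08}. A closed analytic set has a locally finite partition into smooth submanifolds that satisfies Whitney's condition (a) \cite{vdDM96}. That is, if $q_k\to q_0$ and the tangent spaces of the strata at $q_k$ converge, their limit contains the tangent space $T$ of the stratum at $q_0$. There are countably many strata, so almost every $x_0$ is a regular value of the projection of each of them to $\X$. At any solution over such an $x_0$, we can choose $\Lambda$ with image in $T$. By condition (a) and compactness of the Grassmannians, the distance from $\Lambda v$ to the tangent space of the stratum at $q$ tends to zero as $q\to q_0$, uniformly for $\norm v=1$. Curves in that stratum have the required velocities.
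\end{proof}

The next proof uses a penalisation in the manner of Ekeland's principle. Its last step adapts Rockafellar's passage from proto-differentiability to semi-differentiability \cite{Roc89}.

\begin{proposition}\label{prop:transport}
If $q_0$ is liftable, then $K(v)=Av+K(0)$ for all $v$. If, in addition, almost every vector is regular, then every vector is regular.
\end{proposition}

\begin{proof}
We claim that for every $\epsilon>0$, and all $q=(x,y,z)\in\Sol$ and $x'$ sufficiently close to the origin, there is a $q'\in\Sol$ with input $x'$ and
\begin{equation}\label{eq:transport}
\norm{q'-q-\Lambda(x'-x)}\le\epsilon\norm{x'-x}.
\end{equation}
For $\tilde q=(\tilde x,\tilde y,\tilde z)$, put $\Pi\tilde q:=\tilde q-\Lambda\tilde x$, so that $\Pi\Lambda=0$. Let $q'$ minimise
\[
\theta(\tilde q):=\norm{\tilde x-x'}+\epsilon^{-1}\norm{\Pi(\tilde q-q)}
\]
over the intersection of $\Sol$ with a fixed closed box around the origin. Since $\theta(q')\le\theta(q)=\norm{x-x'}$, the point $q'$ tends to the origin when $q$ and $x'$ do. Suppose that the input of $q'$ is not $x'$, and let $v$ be the unit vector pointing from it to $x'$. Along the curve from Definition \ref{def:lift}, the right derivative of $\theta$ is at most $-1+\eta+\epsilon^{-1}\norm\Pi\eta$. This is negative for small $\eta$, a contradiction. Hence, $q'$ has input $x'$, and the inequality $\theta(q')\le\theta(q)$ is \eqref{eq:transport}.

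Let the solutions $(t_kv_k,t_kw_k,z_k)$ realise $w\in K(v)$, and let $\tilde v\in\R^n$. Move them to the inputs $t_k\tilde v$ by \eqref{eq:transport}, with $\epsilon$ tending to zero slowly. This gives $w+A(\tilde v-v)\in K(\tilde v)$. As $v$ and $\tilde v$ are arbitrary, the first assertion follows.

For the second, let $w\in K(v)$ and let $\eta>0$ be small. Pick a regular $\tilde v$ within $\eta$ of $v$. For all small $t$, there is a solution $(t\tilde v,tw',z)$ with $\norm{w'-w-A(\tilde v-v)}<\eta$ and $\norm z<\eta$. Given $v'$ within $\eta$ of $v$, move this solution to the input $tv'$ by \eqref{eq:transport} with $\epsilon=1$. It changes by at most $2(\norm\Lambda+1)\eta t$. Since $\eta$ is arbitrarily small, $v$ is regular.
\end{proof}

\subsection{Proofs of the main results}

We can now give the precise form of the first two parts of Theorem \ref{thm:main}. It covers generic maps because they have finite order at every solution, by Proposition \ref{prop:generic} below.

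\begin{theorem}\label{thm:full}
Suppose that the problem is analytic, or has finite order at $q_0$, or is a CREP. Then the following hold for almost every $v$, with limits taken as $t\downarrow0$ and $v'\to v$.
\begin{enumerate}
\item We have
\[
\sup_{\Zh}\liminf\frac{\delta_{\Zh}(tv')}t=\sup_{\Zh}\limsup\frac{\delta_{\Zh}(tv')}t=\sigma(v).
\]
\item Let $\sigma(v)<\infty$ and $\epsilon>0$. For every sufficiently small $\Zh$, the set $H_{\Zh}(tv')/t$ is eventually non-empty and contained in the $\epsilon$-neighbourhood of $H'(v)$.
\end{enumerate}
Furthermore, $\kess=\sup_{\norm v=1}\sigma(v)$, and this equals $\kappa$ if $n=1$. If $q_0$ is liftable, then (1) and (2) hold for every $v$, and
\[
\kappa=\kess=\max_{\norm v=1}\sigma(v)=\max_{\norm v=1}\dist(-Av,K(0))<\infty.
\]
In particular, this is the case if \eqref{R1} holds near $q_0$ and, for analytic $F$, at all solutions of almost every input.
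\end{theorem}

\begin{proof}
Almost every vector is regular by Lemma \ref{lem:sections}, Proposition \ref{prop:finite}, or Proposition \ref{prop:latent}. If $n=1$, both unit vectors are then regular by scaling. If $q_0$ is liftable, Proposition \ref{prop:transport} shows that every vector is regular and that $\sigma(v)=\dist(-Av,K(0))$. This function is finite and continuous, as $0\in K(0)$. Lemmas \ref{lem:regular} and \ref{lem:liftable} now give all claims.
\end{proof}

By \eqref{eq:power}, the canonical solution map need not be smooth at $x_0$ itself. The next result is the precise form of the third part of Theorem \ref{thm:main}.

\begin{theorem}\label{thm:smooth}
Let $F$ and the metric $g$ of $\Y$ be analytic, and let $\widehat\X$ and $\Zh$ be closed coordinate balls around $x_0$ and $z_0$. There exist $\rho>0$ and a smooth family of metrics $g_a$, indexed by small $a\in\R^p$, such that $g_0=g$, every $g_a$ agrees with $g$ at $y_0$, and the following holds for almost every $a$. With respect to $g_a$, the map $H_{\Zh}$ is single-valued and analytic on an open subset of full measure of $\{x\in\widehat\X\mid\delta_{\Zh}(x)<\rho\}$.
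\end{theorem}

\begin{proof}
Use normal coordinates on a geodesic ball of radius $4\rho$ around $y_0$. They are analytic, and $d_\Y(y_0,y)=\norm y$ in them. Let $\chi$ be a smooth function that is $1$ for $\norm y\le2\rho$ and $0$ for $\norm y\ge3\rho$. For small $a$, the map $\Psi_a(y):=e^{\chi(y)\langle a,y\rangle}y$, extended by the identity, is a diffeomorphism of $\Y$ with $D\Psi_a(y_0)=I$. Put $g_a:=\Psi_a^*g$.

For small $a$, every point within $g_a$-distance $\rho$ of $y_0$ has $\norm y\le2\rho$. Hence, if $\delta_{\Zh}(x)<\rho$, then $H_{\Zh}(x)$ consists of the minimisers of $\norm ye^{\langle a,y\rangle}$ over the compact set
\[
S(x):=\{y\mid\norm y\le2\rho,\ F(x,y,z)=c\text{ for some }z\in\Zh\}.
\]
Fix $x$ with $S(x)\ne\emptyset$. If $0\in S(x)$, the minimiser is unique. Otherwise, every minimiser is a supergradient of the finite concave function $a\mapsto\min_{y\in S(x)}(\log\norm y+\langle a,y\rangle)$. This function is differentiable almost everywhere, so the minimiser is unique for almost every $a$.

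The set of pairs $(x,a)$ with several minimisers is definable and hence measurable. By Fubini's theorem, its slice in $\widehat\X$ is null for almost every $a$. Off this slice, $H_{\Zh}$ is a definable map, and cell decomposition completes the proof.
\end{proof}

\begin{remark}\label{rmk:sharp}
Three examples at the origin explain the restrictions in these theorems.
\begin{enumerate}
\item The equations $x_1y=0$ and $x_1y=x_2^3$ both have $K=\{v_1w=0\}$ and $\kess=0$. The first has $\kappa=0$. The second has no solution if $x_1=0\ne x_2$, so $\kappa=\infty$. Thus, exceptional directions occur, and $K$ does not determine $\kappa$ at every solution.
\item Let $x,y\in\mathbb C\cong\R^2$ and $y=x-f(z)$, where $f(z):=e^{(i-1)/z^2}$ and $f(0):=0$. This problem is smooth and satisfies \eqref{R1}. Near $0$, the set $f(\Zh)$ is a logarithmic spiral, so $\C=\R^2$ and $\sigma=0$. However, $\delta_{\Zh}(x)$ is the distance from $x$ to the spiral, which is invariant under scaling by $e^{-2\pi}$. Hence, $\kess>0$. Smoothness and \eqref{R1} alone do not imply the formula for $\kappa$.
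\item For $y^2=x^2$ with the Euclidean metric, $H_{\Zh}(x)=\{x,-x\}$. The change of metric in Theorem \ref{thm:smooth} is therefore needed.
\end{enumerate}
\end{remark}

\section{Computation from finitely many derivatives}\label{sec:compute}

We first decide when the linear system \eqref{eq:linear} gives the right answer. We then determine how many derivatives are needed in general.

\subsection{When the linearisation suffices}

\begin{proposition}\label{prop:linear}
In the setting of Theorem \ref{thm:full}, assume \eqref{R1} near $q_0$ and define $L$ by \eqref{eq:linear}. Then $\kappa\le\norm L$. Moreover:
\begin{enumerate}
\item $H'(v)=\{Lv\}$ for all $v$ if and only if $K(0)\perp\img L$;
\item $\kappa=\norm L$ if and only if some unit vector $v$ with $\norm{Lv}=\norm L$ satisfies $\langle Lv,w\rangle\ge0$ for all $w\in K(0)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{R1}, $L$ is a well-defined linear map. Proposition \ref{prop:latent} gives $K(v)=Lv+K(0)$, so $\sigma(v)\le\norm{Lv}$. Now $K(0)$ is a cone and
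\[
\norm{Lv+w}^2=\norm{Lv}^2+2\langle Lv,w\rangle+\norm w^2.
\]
Hence, $\sigma(v)=\norm{Lv}$ exactly when $\langle Lv,w\rangle\ge0$ on $K(0)$, and then $Lv$ is the only minimiser. Applying this to $v$ and $-v$ proves (1). Since $\kappa$ is the maximum of $\sigma$ on the unit sphere, (2) follows as well.
\end{proof}

\subsection{The order of a generic problem}

At a solution of finite order, Proposition \ref{prop:finite} describes $K$ by a first-order formula in the Taylor coefficients of $F$. So $K$ is semialgebraic, and $\kess$ can be computed by quantifier elimination. To bound the order, we follow the stabilisation idea of \cite{Tho64} and count the conditions imposed in each degree. We use the dimension theory of semialgebraic sets, including the frontier inequality stated above \cite[Chapter 4]{vdD98}.

\begin{lemma}\label{lem:codim}
Let $V_r$ be the space of polynomial maps $\R^m\to\R^s$ of degree at most $r$ that vanish at $0$. Let $B_r\subseteq V_r$ be the semialgebraic set of those that violate \eqref{eq:kuo} for every $\gamma>0$. Then
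\[
\codim B_r\ge m-s-1+(r+1)d.
\]
\end{lemma}

\begin{proof}
The set $B_1$ consists of the linear maps that are neither injective nor surjective. Its codimension is $|m-s|+1=m-s-1+2d$.

Let $r\ge2$, and let $S_r$ be the space of homogeneous maps of degree $r$. Truncation maps $B_r$ into $B_{r-1}$. By induction, it suffices to show for each $g\in V_{r-1}$ that $\{f\in S_r\mid g+f\in B_r\}$ has codimension at least $d$ in $S_r$. For any such $f$, there are $\rho_k\downarrow0$ and unit vectors $\theta_k\to\theta$ in $\R^m$ and $\lambda_k\to\lambda$ in $\R^s$ with
\begin{equation}\label{eq:limits}
\rho_k^{-r}g(\rho_k\theta_k)\to-f(\theta),\qquad
\rho_k^{1-r}\lambda_k^TDg(\rho_k\theta_k)\to-\lambda^TDf(\theta).
\end{equation}

Suppose that $m<s$. The graph of $(\rho,\theta)\mapsto-\rho^{-r}g(\rho\theta)$ over $\rho>0$ and $\norm\theta=1$ has dimension $m$. The part $\Gamma$ of its closure at $\rho=0$ thus has dimension at most $m-1$. By \eqref{eq:limits}, $(\theta,f(\theta))\in\Gamma$. Each point of $\Gamma$ imposes $s$ independent linear conditions on $f$. The codimension is therefore at least $s-(m-1)=d$.

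Suppose that $m\ge s$. Take instead the graph of
\[
(\rho,\theta,\lambda)\mapsto-\big(\rho^{-r}g(\rho\theta),\ \rho^{1-r}\lambda^TDg(\rho\theta)\big),
\]
which has dimension $m+s-1$. Now $\dim\Gamma\le m+s-2$, and $\Gamma$ contains $(\theta,\lambda,f(\theta),\lambda^TDf(\theta))$. The linear map $f\mapsto(f(\theta),\lambda^TDf(\theta)|_{\theta^\perp})$ has rank $s+m-1$. Indeed, for $a\in\R^s$ and $b\perp\theta$, it sends
\[
z\mapsto\langle\theta,z\rangle^ra+\langle\theta,z\rangle^{r-1}\langle b,z\rangle\lambda
\]
to $(a,b^T)$. The codimension is therefore at least $1=d$.
\end{proof}

\begin{proposition}\label{prop:generic}
A generic $F$ has order at most $r_*$ at every solution.
\end{proposition}

\begin{proof}
By Thom's transversality theorem, the jet extension of a generic map is transverse to each of countably many given submanifolds of jet space \cite[Theorem II.4.9]{GG73}. In particular, $c$ is generically a regular value. Cover $\X\times\Y\times\Z$ by countably many product charts. In each chart, consider the $r_*$-jets with value $c$ whose Taylor polynomial in $z$ lies in $B_{r_*}$. By Lemma \ref{lem:codim}, they form a finite union of submanifolds of codimension at least $m-1+(r_*+1)d$. Since $(r_*+1)d>n+p+1$, this exceeds $n+p+m$. A transverse jet extension avoids these submanifolds.
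\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
For (1), any map that agrees with $F$ to order $r_*$ at $q_0$ also has order at most $r_*$ there, with the same polynomial system $G$. The claim follows from Proposition \ref{prop:finite} and Theorem \ref{thm:full}, because surjectivity of $[J_y\ J_z]$ implies \eqref{R1} near $q_0$.

For (2), we take $c=0$ and use a singularity of Morin type \cite[Chapter VII]{GG73}. Put $r:=r_*$ and $l:=\min(m,s)-1$. Split $\W=\R^l\times\R^d$ and $z=(u,\zeta,\xi)\in\R^l\times\R\times\R^{m-l-1}$. The variable $\xi$ is present only if $m>s$, and then $d=1$. The assumption $s<p+m$ gives $p\ge d$, so we may define
\[
a_0(x,y):=(y_1-x_1,y_2,\dots,y_d).
\]
Since $r\ge2$ and $rd-1\le n+p$, this extends to a linear surjection $(a_0,\dots,a_{r-1})$ from $\R^{n+p}$ onto $(\R^d)^{r-1}\times e_1^\perp$, where $e_1$ is the first basis vector of $\R^d$. Set
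\[
g_*(x,y,\zeta):=\sum_{i=0}^{r-1}\zeta^ia_i(x,y)+\zeta^re_1,\qquad F_*:=(u,\ g_*+\norm\xi^2e_1).
\]

Let $F$ be $C^{r+2}$-close to $F_*$ on the closed unit ball. On a fixed smaller box, we can solve the first $l$ equations for $u$. This does not affect condition numbers, since $u$ is a continuous function of the other variables. The remaining equations read $E(x,y,\zeta,\xi)=0$, with $E$ close to $g_*+\norm\xi^2e_1$. If $\xi$ is absent, put $g:=E$. Otherwise, $E$ is scalar with a positive definite Hessian in $\xi$. We then put $g:=\min_\xi E$, which is attained at a smooth function $\xi(x,y,\zeta)$. In both cases, $g$ is smooth and $C^r$-close to $g_*$.

The map $(\partial_\zeta^ig_*)_{i<r}$ vanishes at the origin. Its differential there is
\[
\big(a_0,\ 1!\,a_1,\ \dots,\ (r-2)!\,a_{r-2},\ (r-1)!\,a_{r-1}+r!\,\dot\zeta e_1\big),
\]
which is surjective. Hence, $(\partial^i_\zeta g)_{i<r}$ has a zero $(x_0,y_0,\zeta_0)$ near the origin. This zero determines a solution $q_0$ of $F=0$. The derivative $M$ of $E$ with respect to $(x,y)$ at this solution equals that of $g$. Given $\eta\in(0,1)$, we have $\norm{M-a_0}\le\eta$ if $F$ is close enough to $F_*$. Then $M(0,\cdot)$ has a right inverse of norm at most $1/(1-\eta)$, and $[J_y\ J_z]$ is surjective. Near $q_0$, define
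\[
F_j:=F+\big(0,\ -g(x_0,y_0,\zeta)+j(\zeta-\zeta_0)^{2r+1}e_1\big),\qquad j=0,1.
\]
Both maps agree with $F$ to order $r-1$ at $q_0$.

After $u$ is eliminated from $F_0$, its map $h$ is $E(x_0,y_0,\zeta,\xi)-g(x_0,y_0,\zeta)$, which takes values in $\R_{\ge0}e_1$. By \eqref{eq:conic}, $\langle e_1,M(v,w)\rangle\le0$ on $K$. For $v=(-1,0,\dots,0)$, this gives $1+w_1\le\eta(1+\norm w)$. Thus, $\kappa\ge(1-\eta)/(1+\eta)$ by Lemma \ref{lem:regular}(4).

For $F_1$, eliminate $u$ and impose $\xi=\xi(x,y,\zeta)$, which can only increase $\kappa$. The resulting problem satisfies \eqref{R1} and has $h=(\zeta-\zeta_0)^{2r+1}e_1$. It therefore has finite order and $\C=\R e_1$. For a unit vector $v$, the vector $M(v,0)$ lies within $\eta$ of $\R e_1$, so $\sigma(v)\le\eta/(1-\eta)$. By Theorem \ref{thm:full}, $\kappa\le\eta/(1-\eta)$. Taking $\eta$ small completes the proof.
\end{proof}

\section{Application to overparametrised matrix factorisations}\label{sec:application}

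Given $X\in\R^{n_1\times n_2}$, consider the problem of finding a residual $Y$ such that $X-Y$ has rank at most $k$. With latent factors $U\in\R^{n_1\times k}$ and $V\in\R^{k\times n_2}$, the equation is
\[
X-Y-UV=0.
\]
We use the Frobenius norm. Condition \eqref{R1} holds everywhere, but the rank of $J_z$ varies with the ranks of the factors. Rank-deficient factors arise when $k$ is overestimated. Their effect on optimisation landscapes is analysed in \cite{LKB25}. The condition number turns out to measure the slack in Sylvester's rank inequality.

\begin{proposition}\label{prop:matrix}
At any solution $(X_0,Y_0,U_0,V_0)$, put $a:=\rank U_0$, $b:=\rank V_0$, and
\[
\ell:=\rank(U_0V_0)-(a+b-k),\qquad\mu:=\min(n_1-a,\ n_2-b).
\]
Then $\kappa=\sqrt{1-\ell/\mu}$ if $\ell<\mu$, and $\kappa=0$ otherwise. By contrast, $\norm L=1$ whenever $\mu>0$.
\end{proposition}

\begin{proof}
Split $U$ into its first $a$ rows $U_1$ and the remaining rows $U_2$. Split $V$ into its first $b$ columns $V_1$ and the remaining columns $V_2$. After orthogonal changes of basis in $\R^{n_1}$ and $\R^{n_2}$, the reference solution has $U_2=0$, $V_2=0$, and blocks $\bar U_1,\bar V_1$ of ranks $a$ and $b$. In the corresponding block form, $\img J_z=\{M\mid M_{22}=0\}$. This gives the claim about $L$. We now show that
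\begin{equation}\label{eq:matrixcone}
\C=\{M\mid\rank M_{22}\le\ell\}.
\end{equation}

Consider any $U_1,V_1$ of ranks $a$ and $b$ with $U_1V_1=\bar U_1\bar V_1$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projectors onto $\ker U_1$ and $(\img V_1)^\perp$. Then
\[
\rank(\Pi_2\Pi_1)=(k-a)-\dim(\ker U_1\cap\img V_1)=(k-a)-\big(b-\rank(U_0V_0)\big)=\ell.
\]

Take $U_1=\bar U_1$ and $V_1=\bar V_1$. Every block of rank at most $\ell$ can be written as $S\Pi_2\Pi_1T$. With $U_2=\sqrt t\,S\Pi_2$ and $V_2=\sqrt t\,\Pi_1T$, the lower right block of $UV-U_0V_0$ is $tS\Pi_2\Pi_1T$, and the other blocks vanish. Together with $\C+\img J_z=\C$, this proves one inclusion in \eqref{eq:matrixcone}.

Conversely, let $(U,V)\to(U_0,V_0)$ and $t\downarrow0$ along a sequence with $UV-U_0V_0=O(t)$. Subtract $U_1^\dagger(U_1V_1-\bar U_1\bar V_1)=O(t)$ from $V_1$. This leaves $U_2V_2$ unchanged and ensures that $U_1V_1=\bar U_1\bar V_1$. We still have $U_1V_2=O(t)$ and $U_2V_1=O(t)$. Since $U_1^\dagger$ and $V_1^\dagger$ are bounded, $V_2=\Pi_1V_2+O(t)$ and $U_2=U_2\Pi_2+O(t)$. As $U_2$ and $V_2$ tend to zero,
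\[
U_2V_2=U_2\Pi_2\Pi_1V_2+o(t).
\]
Every limit of $U_2V_2/t$ thus has rank at most $\ell$, which proves \eqref{eq:matrixcone}.

By \eqref{eq:conic}, $\sigma(\dot X)$ is the distance from $\dot X_{22}$ to the matrices of rank at most $\ell$. It is zero if $\ell\ge\mu$. Otherwise, by the Eckart--Young theorem, $\sigma(\dot X)^2$ is the sum of the $\mu-\ell$ smallest squared singular values of $\dot X_{22}$. This sum is at most $(1-\ell/\mu)\norm{\dot X}^2$. Equality holds if all $\mu$ singular values are equal and the other blocks vanish. Theorem \ref{thm:full} completes the proof.
\end{proof}

For example, if $n_1=n_2=k+1$ and both factors are zero, then $\kappa=1/\sqrt{k+1}$, whereas the linearisation gives $1$.

\section{Conclusion}\label{sec:conclusion}

For analytic and generic smooth systems, the first-order theory of condition with latent variables does not need constant rank. The elimination cone replaces the linearised equations and gives the essential condition number at every solution. It gives the worst-case condition number at every liftable solution. For generic systems, the cone is determined by derivatives whose order is bounded in terms of the numbers of inputs and outputs alone.

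At solutions that are not liftable, the worst case can be confined to a thin set of inputs that the cone does not detect. We leave open whether finitely many derivatives determine $\kappa$ at such solutions of a generic system.

\end{document}
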